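# The minimax risk of instrument-free mean estimation for bounded non-ignorable missing data

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-ignorable missing data are usually analysed with the help of an instrument. Liu, Li and Qin showed that, under a logistic propensity score, a model for the respondents can replace the instrument and give a root-$n$ efficient estimator of the response mean. We determine how much of this survives when accuracy is required uniformly over the respondents' baseline distribution. The respondents follow a canonical-link exponential family regression with an arbitrary baseline on $[-1,1]$. The covariates have a density bounded away from zero on a cube, all coefficients are bounded, and the regression slope is bounded away from zero. Every non-degenerate baseline gives an identifiable model with nonsingular information. Nevertheless, the minimax absolute error for the mean is
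$$\{1+o(1)\}(1-\eta)\Gamma\,\frac{\log\log n}{\log n},$$
where $\Gamma$ bounds the tilting parameter and $1-\eta$ bounds the missing probability. The lower bound holds even if the respondents' distribution is known, and the upper bound holds with the baseline unknown. One relevant instrument reduces the risk to at most $n^{-1/2+o(1)}$. We also find the exact rate exponent under a shrinking lower bound on the respondents' variance, and show that the full likelihood estimator, given the baseline, is asymptotically within a factor of two of minimax.

## 1 Introduction

Surveys and clinical studies often fail to record the variable they were designed to measure. Let $Y$ be that variable, let $X$ be a vector of fully observed covariates, and put $D=1$ when $Y$ is recorded and $D=0$ when it is not. The missingness is non-ignorable when $\mathrm{pr}(D=0\mid x,y)$ varies with $y$. A common model for it is
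$$\mathrm{pr}(D=0\mid x,y)=\frac{\exp(\alpha+x^\top\beta+\gamma y)}{1+\exp(\alpha+x^\top\beta+\gamma y)},\tag{1.1}$$
in which the tilting parameter $\gamma$ governs the selection bias.

The first obstacle to estimating $\mu=\mathbb E(Y)$ is identifiability, which can fail even in normal models (Miao et al., 2016). The usual remedy is an instrument, that is, a covariate that predicts $Y$ but is excluded from (1.1). See Wang et al. (2014), Zhao and Shao (2015), and Beppu and Morikawa (2023). Such an exclusion is often hard to justify.

Liu et al. (2022) avoided it by combining (1.1) with a parametric model for $Y$ given $(X,D=1)$. The respondents' cumulant generating function then enters the observable log odds of nonresponse, and its nonlinearity in $x$ can identify $\gamma$. Under identifiability and nonsingular information, they obtained a root-$n$ normal and efficient estimator of $\mu$. Morikawa and Kim (2021) gave a necessary and sufficient identification condition of the same type and discussed it for exponential families. Beppu et al. (2022) studied identification in generalized linear models, and Li et al. (2023) allowed an unspecified error distribution in a location model.

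These results concern a fixed distribution. Precision is known to deteriorate near a point where the target is not identified. Dufour (1997) gave general results of this kind, and Bücker (2026) studied non-ignorable missingness with a shadow variable of vanishing relevance. For a bounded response following a canonical generalized linear model, there is no such point, because the normal distribution and the other exceptional baselines all have unbounded support. One might therefore hope that the root-$n$ rate of Liu et al. (2022) holds uniformly over the baseline. To our knowledge, the best uniform rate has not been determined.

In this paper, we determine both the rate and its constant. We take $Y\in[-1,1]$ and $|\gamma|\le\Gamma$, and impose Conditions A1–A3 of Section 2. Our findings are as follows.

1. Without an instrument, the minimax absolute error is asymptotic to $(1-\eta)\Gamma\log\log n/\log n$. Complete knowledge of the respondents' distribution improves neither the rate nor the constant.

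2. With a relevant instrument, the risk is at most $n^{-1/2+o(1)}$. Without one, a lower bound $v\to0$ on the respondents' variance gives an effective sample size of $nv^{1/v}$ on the logarithmic scale, as long as this is a positive power of $n$.

3. The estimator of Liu et al. (2022), given the baseline and computed over our bounded parameter set, has worst-case risk at most $2+o(1)$ times the minimax risk.

4. For a response on $m+1$ equally spaced levels, the risk remains at least of order $1/\log n$ as long as $\log n\le(\pi-\varepsilon)m$.

The lower bounds use Gauss–Hermite quadrature to imitate a normal law, a device found in Wu and Verdú (2010) and Wu and Yang (2020). Cai and Low (2011) used moment matching to obtain a sharp constant at the scale $\log\log n/\log n$ in a different problem.

The main new ingredient is Proposition 2, a sharp bound on how well an exponential tilt of a bounded variable can imitate a translation. Its proof starts from two classical facts. Tilting moves the recurrence coefficients of orthogonal polynomials along the Toda lattice (Flaschka, 1974; Moser, 1975). It also moves the canonical moments (Dette and Studden, 1997) along the Schur flow (Ammar and Gragg, 1994; Golinskii, 2006). We derive the equations we need and extract from them a differential inequality that gives the constant.

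Section 2 describes the model and checks its identifiability. Section 3 states the minimax results. Section 4 gives a numerical example, and Section 5 discusses the scope of the results. The proofs are in the Appendices.

## 2 Model and its identifiability

### 2.1 Model set-up

We observe $n$ independent copies of $(X,D,DY)$. For a probability measure $\nu$ on $[-1,1]$, write
$$b(u)=\log\int e^{uy}\nu(dy),\qquad \nu_u(dy)=e^{uy-b(u)}\nu(dy).$$
We assume (1.1) and
$$Y\mid (X=x,D=1)\ \sim\ \nu_{x^\top\xi}.\tag{2.1}$$
The baseline $\nu$ absorbs the intercept. For known $\nu$, (2.1) is a canonical generalized linear model and falls within the framework of Liu et al. (2022). For unknown $\nu$, it is the semiparametric model of Rathouz and Gao (2009) and Luo and Tsai (2012).

Fix $p\ge1$, $\Gamma>0$, $\eta\in(0,1)$ and $B\ge\max\{2^p,\,1+|\log(\eta/(1-\eta))|\}$. Let $\mathcal P$ consist of the models (1.1) and (2.1), with any $\nu$ on $[-1,1]$, that satisfy the following conditions.

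* **(A1)** The law $H$ of $X$ is supported on $[-1,1]^p$ and has a density of at least $1/B$ there.
* **(A2)** $|\alpha|\le B$, $\|\beta\|\le B$, $|\gamma|\le\Gamma$ and $1/B\le\|\xi\|\le B$.
* **(A3)** $\mathrm{pr}(D=1)\ge\eta$.

No component of $\beta$ is assumed to vanish, so no instrument is available.

By Bayes' formula, the nonrespondents at $x$ have law $\nu_{x^\top\xi+\gamma}$. The logit of $\pi(x)=\mathrm{pr}(D=0\mid x)$ is
$$t(x)=\alpha+x^\top\beta+b(x^\top\xi+\gamma)-b(x^\top\xi).\tag{2.2}$$
Denote the respondents' mean and variance, and the nonrespondents' mean, by
$$m_1(x)=b'(x^\top\xi),\qquad v_1(x)=b''(x^\top\xi),\qquad m_0(x)=b'(x^\top\xi+\gamma).$$
Then
$$\nabla m_1=\xi v_1,\qquad \nabla t=\beta+\xi(m_0-m_1),\qquad \mu=\int\{m_1+\pi(m_0-m_1)\}\,dH.\tag{2.3}$$

### 2.2 Model identifiability

For known $\nu$, let $\theta=(\alpha,\beta^\top,\gamma,\xi^\top)^\top$, and let $f$ be the density of (2.1) with respect to $\nu$. The information matrix in Liu et al. (2022) is
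$$V=\mathbb E\{\pi(1-\pi)(\nabla_\theta t)^{\otimes2}\}+\mathbb E\{D(\nabla_\theta\log f)^{\otimes2}\},$$
where $a^{\otimes2}=aa^\top$.

**Proposition 1.** *Assume A1 and A2, and suppose that $\nu$ is not a point mass. Then $(\theta,\nu)$ is identifiable and $V$ is nonsingular.*

The smoothness and integrability conditions of Liu et al. (2022) are automatic for bounded $X$ and $Y$. Their root-$n$ theory therefore applies to every fixed non-degenerate baseline. If $\nu$ is a point mass, then $Y$ is constant. Thus $\mu$ is identifiable throughout $\mathcal P$.

By (2.2), two values of $\gamma$ can be confused exactly when one tilt of $\nu$ is a translate of another. On the whole line this happens for the normal law. It also happens for any measure of period $s$ multiplied by $\exp\{-y^2/(2\sigma^2)\}$, for which tilting by $s/\sigma^2$ is translation by $s$. Vardi et al. (1981) studied the equivalent invariance under length biasing. A bounded law admits no exact translation of this kind, and the minimax risk depends on how close it can come.

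## 3 Minimax estimation of the response mean

### 3.1 Tilting and translation

For $\tau\ge0$, let $s=b'(\tau)-b'(0)$ be the change in the mean caused by tilting $\nu$ by $\tau$. We compare the tilt with the corresponding translation through
$$\zeta_N(\nu,\tau)=\max_{0\le j\le2N}\Big|\int y^j\,\nu_\tau(dy)-\int(y+s)^j\,\nu(dy)\Big|.$$

**Proposition 2.** *For every $\tau_0>0$ and $\varepsilon>0$, there are constants $A$ and $N_0$ with the following property. If $N\ge N_0$, $0<\tau\le\tau_0$, and $\nu$ is a probability measure on $[-1,1]$ with $\zeta_N(\nu,\tau)<\tau e^{-AN}$, then*
$$\max_{0\le u\le\tau}b''(u)\le\frac{1+\varepsilon}{4N},\qquad\text{and hence}\qquad s\le\frac{(1+\varepsilon)\tau}{4N}.$$

The constant $1/4$ cannot be reduced, since a smaller one would contradict Theorem 1(a) below.

### 3.2 The exact minimax risk

For two laws of $(X,D,DY)$, define
$$\Delta(P,\tilde P)=\max_{W\in\{1,D,DY,DY^2\}}\ \sup_x\big|\mathbb E_P\{WI(X\le x)\}-\mathbb E_{\tilde P}\{WI(X\le x)\}\big|,$$
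where $X\le x$ is understood componentwise. Let $P_n$ be the empirical law, put $\delta_n=n^{-1/2}\log n$, and set
$$\mathcal C_n=\{P\in\mathcal P:\Delta(P,P_n)<\delta_n\},\qquad
\hat\mu=\tfrac12\Big\{\inf_{\mathcal C_n}\mu(P)+\sup_{\mathcal C_n}\mu(P)\Big\}.\tag{3.1}$$
We take $\hat\mu=0$ if $\mathcal C_n$ is empty. For a class $\mathcal Q\subset\mathcal P$, write
$$\mathcal R_n(\mathcal Q)=\inf_{T_n}\sup_{P\in\mathcal Q}\mathbb E_P|T_n-\mu(P)|,\qquad
r_n=(1-\eta)\Gamma\,\frac{\log\log n}{\log n},$$
where the infimum is over all estimators.

**Theorem 1.** *As $n\to\infty$, $\mathcal R_n(\mathcal P)/r_n\to1$. More precisely:*

*(a) There are $P_+,P_-\in\mathcal P$, depending on $n$, with the same $H$, the same $\xi$ and the same non-degenerate $\nu$, such that $\mathcal R_n(\{P_+,P_-\})\ge\{1-o(1)\}r_n$. The baseline may be chosen to have a smooth density.*

*(b) The estimator (3.1) satisfies $\sup_{P\in\mathcal P}\mathbb E_P|\hat\mu-\mu|\le\{1+o(1)\}r_n$.*

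The two laws in (a) have the same conditional distribution for the respondents. The bound therefore applies to a statistician who is told that distribution, and no amount of model checking on the respondents can remove it.

The proof also gives the length of honest confidence intervals. The smallest closed interval containing $\mu(\mathcal C_n)$ has coverage tending to one uniformly on $\mathcal P$, and length at most $\{2+o(1)\}r_n$. Any interval with coverage at least $1-a$ on $\mathcal P$ has length at least $\{2-o(1)\}r_n$ with $P_+$-probability at least $1-2a-o(1)$.

### 3.3 When a polynomial rate is possible

The baselines in Theorem 1(a) have variance asymptotic to $\log\log n/\log n$. We next ask what is gained by excluding small variances, and compare this with the gain from an instrument. Define
$$\mathcal P(v)=\{P\in\mathcal P:\ v_1(0)\ge v\},\qquad
\mathcal P_{\rm IV}=\{P\in\mathcal P:\ \beta_1=0,\ |\xi_1|\ge1/B\}.$$

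**Theorem 2.** *(a) Suppose that $v_n\to0$ and $v_n^{-1}\log(1/v_n)/\log n\to\kappa\in[0,1)$. Then*
$$\mathcal R_n\{\mathcal P(v_n)\}=n^{-(1-\kappa)/2+o(1)}.$$
*The estimator (3.1), which does not use $v_n$, attains this rate.*

*(b) $\mathcal R_n(\mathcal P_{\rm IV})\le n^{-1/2+o(1)}$.*

A fixed variance bound thus restores a nearly parametric rate. When the bound $v$ is small, however, about $(1/v)^{1/v}$ observations are needed, on the logarithmic scale, before polynomial convergence begins.

### 3.4 The full likelihood estimator

Suppose that $\nu$ is known. Let $\hat\theta$ maximize the likelihood of $(D,DY)$ given $X$ over the set in A2. Let $\hat\mu_{\rm ML}$ be the value of $\mu$ in (2.3) at $\hat\theta$ and the empirical law of $X$. This is the estimator of Liu et al. (2022), written in the prospective parametrization and restricted to A2.

**Theorem 3.** *If $\hat\mu_{\rm ML}$ is computed with the true baseline, then*
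$$\sup_{P\in\mathcal P}\mathbb E_P|\hat\mu_{\rm ML}-\mu|\le\{2+o(1)\}r_n.$$
*It also attains the rate in Theorem 2(a).*

By Theorem 1(a), no method can reduce the worst-case error of this estimator by more than a factor of $2+o(1)$.

### 3.5 Ordinal responses

Let $\mathcal P_m$ be the subclass of $\mathcal P$ in which $\nu$ is supported on $\{-1+2j/m:\ j=0,\ldots,m\}$. On this class, (2.1) is the adjacent-category logit model.

**Theorem 4.** *If $m=m_n$ satisfies $\liminf_{n\to\infty}\pi m/\log n>1$, then*
$$\mathcal R_n(\mathcal P_m)\ge\{1-o(1)\}\frac{(1-\eta)\Gamma}{\log n}.$$

The baseline used in the proof is bell-shaped, with probabilities proportional to a normal density.

## 4 A numerical example

The difficulty is already present with five response values. Let $X$ be uniform on $[-1,1]$ and let $\xi=1$. Take for $\nu$ the five-point Gauss–Hermite rule, scaled so that its extreme nodes are $\pm1$.

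| Value | $-1$ | $-0.4745$ | $0$ | $0.4745$ | $1$ |
|---|---|---|---|---|---|
| Probability | 0.0113 | 0.2221 | 0.5333 | 0.2221 | 0.0113 |

Its variance is $\sigma^2=1/(5+\sqrt{10})\approx0.1225$. Consider the two mechanisms $(\beta,\gamma)=(-\sigma^2,1)$ and $(\sigma^2,-1)$, with a common $\alpha$. At each $x$, the nonrespondents' mean is about $0.35$ standard deviations above the respondents' mean under the first mechanism, and about $0.35$ below it under the second.

The moment comparison leading to (A.12) gives, for real $|u|\le2$,
$$0\le\sigma^2u^2/2-b(u)\le-\log\{1-(2\sigma^2)^5/5!\}<7.4\times10^{-6}.$$
The two observable logits therefore differ by less than $7.4\times10^{-6}$. As in the proof of Lemma 3, the total variation distance between samples of size $n$ is at most $7.4\times10^{-6}\sqrt n/4$. For $n=10^9$ this is below $0.06$.

Both models are identifiable and have nonsingular information. Yet with a billion observations, the two error probabilities of any test between them sum to more than $0.94$.

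## 5 Discussion

For bounded canonical models, an instrument is unnecessary for identification but changes the uniform rate from logarithmic to nearly parametric. This is consistent with the pointwise theory of Liu et al. (2022), because the least favourable baseline changes with $n$.

Our results concern the case in which the same covariates enter (1.1) and (2.1) linearly, so that identification rests on the shape of the response distribution. A term that appears in the respondents' regression but not in (1.1) is a separate source of identification. We have not determined whether the factor of two in Theorem 3 is attained, nor the $n^{o(1)}$ factors in Theorem 2.

## Appendix 1: Proof of Proposition 1

By A1 and continuity, the observed law determines $t(x)$ and the law (2.1) for every $x$ in the cube. Taking $x=0$ gives $\nu$. The identity $\nabla m_1(0)=\xi b''(0)$ then gives $\xi$.

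Suppose that $(\alpha,\beta,\gamma)$ and $(\tilde\alpha,\tilde\beta,\tilde\gamma)$ give the same $t$. Since $\xi\ne0$, the function $b(u+\gamma)-b(u+\tilde\gamma)$ is affine near zero. By uniqueness of Laplace transforms, $\nu_\gamma$ is a translate of $\nu_{\tilde\gamma}$. These laws have the same compact support, so the translation is zero. As $b'$ is strictly increasing, $\gamma=\tilde\gamma$, and hence $(\alpha,\beta)=(\tilde\alpha,\tilde\beta)$.

The second term of $V$ vanishes outside its $\xi$-block, which is the positive definite matrix $\mathbb E\{(1-\pi)v_1XX^\top\}$. A null vector of $V$ therefore has the form $(a_0,a,a_1,0)$, with $a_0+x^\top a+a_1b'(x^\top\xi+\gamma)=0$ on the cube. If $a_1\ne0$, then $b'$ is affine on an interval, and by analyticity on the whole line. This is impossible because $b'$ is bounded and strictly increasing. Thus $a_1=0$, and the null vector is zero. ∎

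## Appendix 2: Proof of Proposition 2

We may assume that $\nu$ has infinite support. Indeed, mixing in a sufficiently small uniform component preserves the strict inequality in the hypothesis, and the conclusion passes to the limit.

Put $L=e^{2\tau_0}$. Choose $R\in(1,2)$ and an integer $K\ge1$ such that $R^2(1+1/K)\le1+\varepsilon/2$. Then choose $A$ so large that
$$\lambda_N:=16^Ne^{8L^2N-AN}\le\{(R-1)/20\}^N.$$
Implied constants in this appendix depend only on $\tau_0$ and $\varepsilon$, and $N$ is large.

### Orthogonal polynomials under tilting

For $0\le u\le\tau$, let $\Phi_j(y;u)$ be the monic orthogonal polynomials of $\nu_u$, with squared norms $h_j(u)$. They satisfy
$$y\Phi_j=\Phi_{j+1}+c_j\Phi_j+w_j\Phi_{j-1},$$
where $w_0=0$, $|c_j|\le1$, and $w_j=h_j/h_{j-1}\in(0,1]$ for $j\ge1$. In particular, $w_1=b''(u)$. The zeros of $\Phi_j$ lie in $(-1,1)$ and have sum $S_j=c_0+\cdots+c_{j-1}$.

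A dot denotes differentiation in $u$. Differentiating the orthogonality relations shows that $\dot\Phi_j+y\Phi_j$ is orthogonal to all polynomials of degree below $j$. Also, the derivative of $\log(h_je^{b})$ is $c_j$. Hence, for $j\ge1$,
$$\dot\Phi_j=-w_j\Phi_{j-1},\qquad \dot S_j=w_j,\qquad \frac{d}{du}\log w_j=c_j-c_{j-1}.\tag{A.1}$$
Each $w_j$ thus varies by a factor of at most $L$ on $[0,\tau]$.

Let $\bar w_j$ be the average of $w_j$ over $[0,\tau]$, and put $\sigma^2=\bar w_1=s/\tau$. If $\sigma^2\le1/(4NL)$, the conclusion follows at once. We therefore assume $\sigma^2>1/(4NL)$.

### Comparison of the two endpoints

Let $\nu^s$ be $\nu$ translated by $s\in[0,2]$. Its monic orthogonal polynomials are $\Psi_j(y)=\Phi_j(y-s;0)$. For $j\le N$, expand
$$\Phi_j(\cdot\,;\tau)=\Psi_j+\sum_{i<j}e_{ji}\Psi_i.$$
Orthogonality gives
$$e_{ji}h_i(0)=\int\Phi_j(\cdot\,;\tau)\Psi_i\,d(\nu^s-\nu_\tau).$$
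The integrand is monic of degree below $2N$, with zeros in $[-3,3]$. The absolute values of its coefficients therefore sum to at most $16^N$. Since $h_i(0)\ge h_{j-1}(0)$, we obtain the first of the relations
$$|e_{ji}|\le\frac{16^N\tau e^{-AN}}{h_{j-1}(0)},\qquad \tau\bar w_j=S_j(\tau)-S_j(0)=js-e_{j,j-1}.\tag{A.2}$$
The second follows from (A.1) and the coefficients of $y^{j-1}$ in the expansion.

We claim that $h_j(0)\ge j!\,(8L^2N)^{-j}$ for $0\le j\le N$. Note that the right-hand side is at least $e^{-8L^2N}$. The claim holds for $j=0$. If it holds for $j-1$, then (A.2) gives $|\bar w_j-j\sigma^2|\le\lambda_N\le\sigma^2/2$. Therefore $w_j(0)\ge j\sigma^2/(2L)\ge j/(8L^2N)$, which proves the claim for $j$.

Consequently,
$$|e_{ji}|\le\tau\lambda_N,\qquad |\bar w_j-j\sigma^2|\le\lambda_N\qquad(0\le i<j\le N).\tag{A.3}$$
Since $w_N\le1$, it follows that $\sigma^2\le2/N$ and $s\le2\tau/N$.

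Now define
$$a_j^\pm(u)=\pm\frac{\Phi_{j+1}(\pm R;u)}{\Phi_j(\pm R;u)}.$$
By interlacing of zeros, $\Phi_j(y)/\Phi_{j+1}(y)$ is a convex combination of functions $1/(y-y_i)$ with $|y_i|<1$. Thus $R-1\le a_j^\pm\le R+1$. The same representation bounds the derivative of $\Phi_j/\Phi_{j+1}$ by $4/(R-1)^2$ when $|y|\ge(R+1)/2$.

For $j\le N$, (A.3) gives $|\Phi_j(\pm R;\tau)-\Psi_j(\pm R)|\le5^N\tau\lambda_N$, whereas $|\Phi_j(\pm R;\tau)|\ge(R-1)^N$. Replacing $\Phi_j(\pm R;\tau)$ by $\Phi_j(\pm R-s;0)$ therefore causes a relative error of at most $4^{-N}\tau$. Together with the derivative bound and $s\le2\tau/N$, this yields
$$a_j^\pm(\tau)-a_j^\pm(0)=O(\tau/N)\qquad(0\le j\le N-1).\tag{A.4}$$

### A differential inequality

Define $\rho_j>0$ and $z_j\in(-1,1)$ by $a_j^\pm=R\rho_j(1\mp z_j)$. The three-term recurrence at $\pm R$ reads
$$a_{j+1}^\pm=R\mp c_{j+1}-w_{j+1}/a_j^\pm.$$
Adding the two equations gives
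$$w_{j+1}=R^2\rho_j(1-\rho_{j+1})(1-z_j^2).\tag{A.5}$$
In particular, $\rho_j\in(0,1)$ for $j\ge1$.

By (A.1) and (A.5),
$$\frac{d}{du}\log|\Phi_{j+1}(\pm R)|=\mp\frac{w_{j+1}}{a_j^\pm}=\mp R(1-\rho_{j+1})(1\pm z_j).$$
Hence, for $j\ge1$,
$$\frac{d}{du}\log a_j^\pm=\mp R\{(1-\rho_{j+1})(1\pm z_j)-(1-\rho_j)(1\pm z_{j-1})\}.$$
Write $g_j=\rho_j-\rho_{j+1}$ and $f_j=\rho_j(1-\rho_j)(z_{j-1}-z_j)$. The difference and the sum of the last two equations give
$$\dot z_j=R(1-z_j^2)g_j,\qquad \dot\rho_j=Rf_j.\tag{A.6}$$

The arithmetic–geometric mean inequality gives $4\rho_j(1-\rho_{j+1})\le(1+g_j)^2$. Using (A.5) and (A.6), we obtain
$$\frac{4w_{j+1}}{R^2}\le1-z_j^2+\frac{(2+g_j)\dot z_j}{R}
=1-z_j^2+z_j(f_{j+1}-f_j)+\frac1R\frac{d}{du}\{z_j(2+g_j)\}.$$

Sum this over the $K$ indices $J\le j\le N-2$, where $J=N-K-1$. Summation by parts gives
$$\sum_{j=J}^{N-2}z_j(f_{j+1}-f_j)=\sum_{j=J+1}^{N-2}(z_{j-1}-z_j)f_j+z_{N-2}f_{N-1}-z_Jf_J\le\sum_{j=J}^{N-2}z_j^2+1.$$
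Here we used $|f_j|\le1/2$ and $(z_{j-1}-z_j)f_j\le(z_{j-1}-z_j)^2/4\le(z_{j-1}^2+z_j^2)/2$. The terms $z_j^2$ cancel, leaving
$$\frac4{R^2}\sum_{j=J}^{N-2}w_{j+1}\le K+1+\frac1R\frac{d}{du}\sum_{j=J}^{N-2}z_j(2+g_j).\tag{A.7}$$

### Completion of the proof

Average (A.7) over $[0,\tau]$. The quantities $\rho_j$ and $z_j$ are Lipschitz functions of $(a_j^+,a_j^-)\in[R-1,R+1]^2$. By (A.4), the derivative term therefore has average $O(1/N)$. By (A.3), the left-hand side has average at least $4K\{(N-K)\sigma^2-\lambda_N\}/R^2$. Thus
$$4N\sigma^2\le R^2(1+1/K)+O(1/N)\le1+\varepsilon/2+O(1/N).\tag{A.8}$$

It remains to pass from the average of $w_1$ to its maximum. By (A.1) and (A.3), the second derivative of $\log w_1$ is $w_2-2w_1=O(1/N)$. The laws $\nu_\tau$ and $\nu^s$ have equal means, so the hypothesis gives $|w_1(\tau)-w_1(0)|\le\tau e^{-AN}$. Also, $w_1\ge1/(4NL^2)$ on $[0,\tau]$.

By the mean value theorem, the first derivative of $\log w_1$ is $O(1/N)$ at some point of $[0,\tau]$, and therefore on the whole interval. Hence $w_1(u)=\sigma^2\{1+O(1/N)\}$. Combining this with (A.8) proves the proposition. ∎

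## Appendix 3: Preparation for proving Theorems 1–4

From now on, constants may depend on $p,B,\Gamma,\eta$ and on any fixed $\varepsilon$ or $U$. They do not depend on the laws, on $n$ or on $N$.

### Extrapolation

**Lemma 1.** *Let $F$ and $G$ be probability measures on $[-3,3]$ whose cumulant generating functions satisfy $|b_F'-b_G'|\le\delta$ on $[-1/B,1/B]$. For every $U>0$ and $\varepsilon\in(0,1)$,*
$$\sup_{|u|\le U}|b_F'(u)-b_G'(u)|\le C\delta^{1-\varepsilon},\qquad
\Big|\int y^j\,d(F-G)\Big|\le C\,j!\,\delta^{1-\varepsilon}\quad(j\ge0).$$

*Proof.* The entire function $\varphi(u)=\int e^{uy}d(F-G)$ is $O(\delta)$ on $[-1/B,1/B]$ and satisfies $|\varphi(u)|\le2e^{3|u|}$. Apply Hadamard's three-circles theorem to $w\mapsto\varphi\{(w+w^{-1})/(2B)\}$, with radii $1$, $r$ and $r^{1/\varepsilon}$. It gives $|\varphi|\le C\delta^{1-\varepsilon}$ on the ellipse corresponding to $|w|=r$, and hence inside it. Choose $r$ so that this ellipse encloses the disc $|u|\le U+1$. Both assertions follow from Cauchy's estimates, since the moment generating functions are bounded above and below on $[-U,U]$. ∎

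### Reduction to tilting and translation

**Lemma 2.** *Let $P\in\mathcal P$. Let $\tilde P$ satisfy (1.1), (2.1) and A2, with an arbitrary covariate law on the cube, and suppose that $\Delta(P,\tilde P)\le\delta\le1$. Put $\tau=|\gamma-\tilde\gamma|$ and $s=b'(\tau)-b'(0)$, where $b$ belongs to the baseline $\nu$ of $P$. For every $\varepsilon\in(0,1)$ and all $N\ge1$,*
$$|\mu-\tilde\mu|\le(1-\eta)s+C\delta^{1-\varepsilon},\qquad \zeta_N(\nu,\tau)\le C(2N)!\,\delta^{1-\varepsilon}.$$
*If also $\beta_1=\tilde\beta_1=0$ and $|\xi_1|\ge1/B$, then $|\mu-\tilde\mu|\le C\delta^{1-\varepsilon}$.*

*Proof.* Write $f\approx g$ when $\sup|f-g|\le C_\varepsilon\delta^{1-\varepsilon}$ for every $\varepsilon\in(0,1)$.

The derivatives of $b$ are cumulants of laws on $[-1,1]$. Under A2, the functions $m_0$ and $q_j(x)=\mathbb E(DY^j\mid x)$, $j=0,1,2$, therefore have uniformly bounded derivatives of each order. Moreover, $q_0$ is bounded away from $0$ and $1$.

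For a finite signed measure $M$ on the cube, integration by parts in each coordinate gives
$$\Big|\int f\,dM\Big|\le C\|f\|_{C^p}\sup_x|M\{x':x'\le x\}|.\tag{A.9}$$
With $f=q_j-\tilde q_j$, A1 and (A.9) imply
$$B^{-1}\|f\|_{L^2}^2\le\int f^2dH=\int f\,(q_jdH-\tilde q_jd\tilde H)+\int f\tilde q_j\,d(\tilde H-H)\le C\delta\|f\|_{C^p}.$$
Sobolev embedding and interpolation give $\|f\|_{C^p}\le C_k\|f\|_{L^2}^{1-2p/k}\|f\|_{C^k}^{2p/k}$ for every integer $k>2p$. Taking $k$ large shows that $\|f\|_{C^p}\approx0$. Consequently,
$$\nabla t\approx\nabla\tilde t,\qquad m_1\approx\tilde m_1,\qquad \nabla m_1\approx\nabla\tilde m_1,\qquad v_1\approx\tilde v_1.$$

The first identity in (2.3), at $x=0$, now gives $(\xi-\tilde\xi)\tilde b''(0)\approx0$. Since $|\tilde b'''|\le2\tilde b''$, we have $\tilde b''\le C\tilde b''(0)$ on bounded sets. It follows that
$$(\xi-\tilde\xi)(\tilde m_0-\tilde m_1)\approx0,\qquad
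\tilde b'(x^\top\tilde\xi+g)\approx\tilde b'(x^\top\xi+g)\quad(|g|\le\Gamma).\tag{A.10}$$
The second identity in (2.3) then yields $\xi(m_0-\tilde m_0)\approx\tilde\beta-\beta$. Thus $m_0-\tilde m_0\approx c$ for a constant $c$. In the instrument case, the first coordinate shows that we may take $c=0$.

By (A.9),
$$\mu-\tilde\mu=\mathbb E_P(DY)-\mathbb E_{\tilde P}(DY)+\int\tilde m_0(\pi\,dH-\tilde\pi\,d\tilde H)+\int(m_0-\tilde m_0)\pi\,dH\approx c\,\mathrm{pr}(D=0).\tag{A.11}$$
This proves the last assertion of the lemma.

The range of $x^\top\xi$ contains $[-1/B,1/B]$. From $m_1\approx\tilde m_1$ and (A.10), we have $b'\approx\tilde b'$ on this interval. Lemma 1 extends the relation to every fixed bounded interval. Using (A.10) again, we find
$$b'(u+\gamma)-b'(u+\tilde\gamma)\approx c\qquad(|u|\le1/B).$$
In particular, $c\approx s_0:=b'(\gamma)-b'(\tilde\gamma)$.

Apply Lemma 1 to $\nu_\gamma$ and to $\nu_{\tilde\gamma}$ translated by $s_0$. After a change of variable, it gives $b'(u+\tau)-b'(u)\approx|s_0|$ on every fixed bounded interval. Hence $s\approx|c|$, and (A.11) with A3 gives the first bound. Finally, $b'(u+\tau)\approx b'(u)+s$. Applying Lemma 1 to $\nu_\tau$ and to $\nu$ translated by $s$ gives the second bound. ∎

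### Two nearly indistinguishable laws

**Lemma 3.** *Suppose that a probability measure $\nu$ on $[-1,1]$ satisfies*
$$\Big|e^{-\sigma^2u^2/2}\int e^{uy}\nu(dy)-1\Big|\le q\qquad\text{for all complex }|u|\le\Gamma+2,$$
*where $\sigma$ and $q$ are below a sufficiently small constant. For each $g\in(0,\Gamma]$, there are $P_\pm\in\mathcal P$ with baseline $\nu$ and common $H$ and $\xi$ such that*
$$\mathrm{TV}(P_+^{\otimes n},P_-^{\otimes n})\le\sqrt n\,gq,\qquad \mu(P_+)-\mu(P_-)\ge2g(1-\eta-gq)(\sigma^2-4q).$$
*If $\sqrt n\,gq\le1$, then $\mathcal R_n(\{P_+,P_-\})\ge g(1-\eta-gq)(\sigma^2-4q)(1-\sqrt n\,gq)$.*

*Proof.* The function $r(u)=b(u)-\sigma^2u^2/2$ is analytic and bounded by $2q$ on the disc. By Cauchy's estimates, $|r'|\le2q$ and $|r''|\le4q$ for $|u|\le\Gamma+1$.

Let $H$ be uniform, $\xi=(1,0,\ldots,0)^\top$ and $a=\log\{(1-\eta)/\eta\}-2gq$. Define $P_\pm$ by
$$\gamma=\pm g,\qquad \beta=\mp\sigma^2g\,\xi,\qquad \alpha=a-\sigma^2g^2/2.$$
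By (2.2), $t_\pm(x)=a+r(x_1\pm g)-r(x_1)$, so $|t_\pm-a|\le2gq$. Thus $1-\eta-gq\le\pi_\pm\le1-\eta$, and A1–A3 hold for small $\sigma$ and $q$.

The observed laws differ only in the distribution of $D$ given $X$. Two Bernoulli laws whose logits differ by $d$ have Kullback–Leibler divergence at most $d^2/8$. Since $|t_+-t_-|\le4gq$, Pinsker's inequality gives the total variation bound.

By (2.3),
$$\mu(P_+)-\mu(P_-)=\int\Big\{\pi_+(x)\int_0^gb''(x_1+u)\,du+\pi_-(x)\int_{-g}^0b''(x_1+u)\,du\Big\}dH(x),$$
and $b''\ge\sigma^2-4q$ in these integrals. Finally, by Le Cam's two-point argument, the average risk of any estimator is at least $\{\mu(P_+)-\mu(P_-)\}(1-\mathrm{TV})/2$. ∎

### The Gauss–Hermite baseline

For $N\ge2$, let $Z_N$ be distributed according to the $N$-point Gauss quadrature rule for $N(0,1)$. Its nodes are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\ldots,\sqrt{N-1}$. Hence $|Z_N|\le2\sqrt{N-1}$.

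The variable $Z_N$ is symmetric, and its moments of order below $2N$ are normal moments. Its higher even moments do not exceed the normal ones, because the quadrature remainder is nonnegative for functions with a nonnegative $2N$th derivative. Therefore, for complex $u$,
$$\big|\mathbb Ee^{u\sigma Z_N}-e^{\sigma^2u^2/2}\big|\le\sum_{j\ge N}\frac{(\sigma^2|u|^2/2)^j}{j!}\le e^{\sigma^2|u|^2/2}\frac{(\sigma^2|u|^2/2)^N}{N!}.\tag{A.12}$$

Let $\nu^{(N)}$ be the law of $\sigma Z_N$ with $\sigma^2=1/(4N)$. It is supported on $[-1,1]$ and has variance $\sigma^2$. For large $N$, it satisfies the hypothesis of Lemma 3 with
$$q=q_N:=\exp(-2N\log N+CN).\tag{A.13}$$

## Appendix 4: Proof of Theorem 1

We start with (a). Fix $\varepsilon>0$ and take $N=\lceil(1+\varepsilon)\log n/(4\log\log n)\rceil$. Then $q_N=n^{-(1+\varepsilon)/2+o(1)}$. Apply Lemma 3 with $\nu=\nu^{(N)}$ and $g=\Gamma$. The total variation distance tends to zero, and
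$$\mathcal R_n(\{P_+,P_-\})\ge\{1-o(1)\}\frac{(1-\eta)\Gamma}{4N}=\{1-o(1)\}\frac{r_n}{1+\varepsilon}.$$
Letting $\varepsilon$ tend to zero sufficiently slowly proves the bound. Convolving $\nu^{(N)}$ with a smooth density on $[-1/n,1/n]$ keeps its support in $[-1,1]$ and adds $O(1/n)$ to $q$, so the baseline can be made smooth.

We turn to (b). The functions defining $\Delta$ form a bounded VC-subgraph class, so $\mathbb E\Delta(P_n,P)\le Cn^{-1/2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). The bounded differences inequality then gives
$$\sup_{P\in\mathcal P}\mathrm{pr}\{\Delta(P_n,P)\ge\delta_n\}=O(1/n).\tag{A.14}$$
The extrema in (3.1) can be taken over a fixed countable dense set of parameters, so $\hat\mu$ is measurable.

Fix $\varepsilon\in(0,1/3)$ and put $N=\lfloor(1-3\varepsilon)\log n/(4\log\log n)\rfloor$, so that $(2N)!\le n^{(1-3\varepsilon)/2}$. Let $P$ and $\tilde P$ be as in Lemma 2, with $\delta=O(\delta_n)$. Then $\zeta_N(\nu,\tau)\le Cn^{-\varepsilon}\log n$.

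Apply Proposition 2 with $\tau_0=2\Gamma$. If its hypothesis holds, then $s\le2\Gamma(1+\varepsilon)/(4N)$. Otherwise, since $b''\le1$,
$$s\le\tau\le e^{AN}\zeta_N(\nu,\tau)\le n^{-\varepsilon+o(1)}.$$
As $\varepsilon$ is arbitrary, Lemma 2 gives, uniformly over such pairs,
$$|\mu(P)-\mu(\tilde P)|\le\{2+o(1)\}r_n.\tag{A.15}$$

Any two members of $\mathcal C_n$ are within $2\delta_n$ of each other, so (A.15) bounds the diameter of $\mu(\mathcal C_n)$. When the true law belongs to $\mathcal C_n$, the error of $\hat\mu$ is at most half this diameter. By (A.14), the complementary event contributes $O(1/n)$ to the risk. ∎

## Appendix 5: Proof of Theorem 2

For the upper bound in (a), fix $\varepsilon\in(0,1)$ and take $N=\lceil(1+2\varepsilon)/(4v_n)\rceil$. Then $N\to\infty$, $N=o(\log n)$ and $(2N)!=n^{(1+2\varepsilon)\kappa/2+o(1)}$.

Let $P\in\mathcal P(v_n)$, and let $\tilde P$ be as in Lemma 2 with $\delta=O(\delta_n)$. Since $b''(0)\ge v_n>(1+\varepsilon)/(4N)$, the hypothesis of Proposition 2 must fail. Thus
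$$s\le\tau\le e^{AN}\zeta_N(\nu,\tau)\le n^{(1+2\varepsilon)\kappa/2-(1-\varepsilon)/2+o(1)}.$$
As $\varepsilon$ is arbitrary, Lemma 2 gives
$$|\mu(P)-\mu(\tilde P)|\le n^{-(1-\kappa)/2+o(1)}.\tag{A.16}$$
When $P\in\mathcal C_n$, this applies to every $\tilde P\in\mathcal C_n$. Together with (A.14), it proves the upper bound.

For the lower bound, take $N=\lfloor1/(4v_n)\rfloor$. The baseline $\nu^{(N)}$ has variance $\sigma^2\ge v_n=n^{-o(1)}$. By (A.13), $q_N=n^{-\kappa/2+o(1)}$ and $q_N=o(\sigma^2)$. Apply Lemma 3 with
$$g=\frac1{2\sqrt n\,q_N}=n^{-(1-\kappa)/2+o(1)},$$
which is eventually below $\Gamma$. The resulting laws belong to $\mathcal P(v_n)$, and their two-point risk is at least a constant times $g\sigma^2$. This proves (a).

For (b), replace $\mathcal P$ by $\mathcal P_{\rm IV}$ in (3.1), and use (A.14) and the last assertion of Lemma 2. ∎

## Appendix 6: Proof of Theorem 3

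On the set in A2, the conditional log-likelihood of one observation is Lipschitz in $\theta$. Its Lipschitz constant $C_0$ does not depend on $\nu$ or on the observation. Choose a $1/n$-net of this set with $O(n^{2p+2})$ points. The net point $\theta^*$ nearest to $\hat\theta$ has likelihood ratio at least $e^{-C_0}$ against the truth.

For a fixed $\theta$, let $1-h^2(\theta)$ be the Hellinger affinity between $P$ and the law with parameter $\theta$ and the same $H$ and $\nu$. Apply Markov's inequality to the square root of the likelihood ratio. It shows that this ratio is at least $e^{-C_0}$ with probability at most $\exp\{C_0/2-nh^2(\theta)\}$. A union bound gives $h^2(\theta^*)\le C\log n/n$ with probability $1-O(1/n)$. On this event, the law with parameter $\hat\theta$ and covariate law $H$ is within $O(\delta_n)$ of $P$ in total variation, and hence in $\Delta$.

Now replace $H$ by the empirical covariate law $H_n$, and call the resulting law $\hat P$. Apply (A.9) to the restriction of $H_n-H$ to each box $\{x':x'\le x\}$. It shows that the replacement changes the law by at most $C\Delta(P_n,P)$ in $\Delta$. By (A.14), $\Delta(\hat P,P)=O(\delta_n)$ with probability $1-O(1/n)$, uniformly on $\mathcal P$.

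Lemma 2 allows an arbitrary covariate law for its second argument, and $\hat\mu_{\rm ML}=\mu(\hat P)$. The two assertions therefore follow from (A.15) and (A.16). ∎

## Appendix 7: Proof of Theorem 4

Take $\varepsilon>0$ small enough that $\pi m\ge(1+\varepsilon)\log n$ eventually, and put $\sigma^{-2}=(1+\varepsilon)\log n$. Let $\nu$ assign to the $m+1$ levels probabilities proportional to $\exp\{-y^2/(2\sigma^2)\}$.

For complex $u$, Poisson summation gives
$$\sum_{y\in-1+(2/m)\mathbb Z}e^{uy-y^2/(2\sigma^2)}=\frac{m\sigma\sqrt{2\pi}}2\sum_{k\in\mathbb Z}(-1)^{mk}\exp\{\sigma^2(u-i\pi mk)^2/2\}.$$
Let $|u|\le\Gamma+2$. Relative to the term $k=0$, the other terms on the right contribute at most
$$C\exp[-\{1-o(1)\}\pi^2m^2\sigma^2/2]\le n^{-(1+\varepsilon)/2+o(1)}.$$
The terms on the left with $|y|>1$ are bounded by the corresponding normal tail integral. Their relative contribution is $O(e^{-1/(2\sigma^2)})=O(n^{-(1+\varepsilon)/2})$.

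Dividing the truncated sum by its value at $u=0$ shows that $\nu$ satisfies the hypothesis of Lemma 3 with $q=n^{-(1+\varepsilon)/2+o(1)}$. Taking $g=\Gamma$ gives $\mathcal R_n(\mathcal P_m)\ge\{1-o(1)\}(1-\eta)\Gamma\sigma^2$. Letting $\varepsilon\to0$ completes the proof. ∎

## References

Ammar, G. S. and Gragg, W. B. (1994). Schur flows for orthogonal Hessenberg matrices. *Fields Institute Communications* 3, 27–34.

Beppu, K., Choi, J., Morikawa, K. and Im, J. (2022). Identification enhanced generalised linear model estimation with nonignorable missing outcomes. arXiv:2204.10508.

Beppu, K. and Morikawa, K. (2023). Verifiable identification condition for nonignorable nonresponse data with categorical instrumental variables. arXiv:2304.02270.

Bücker, M. (2026). The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

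Dette, H. and Studden, W. J. (1997). *The Theory of Canonical Moments with Applications in Statistics, Probability, and Analysis*. Wiley.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica* 65, 1365–1387.

Flaschka, H. (1974). The Toda lattice. II. Existence of integrals. *Physical Review B* 9, 1924–1925.

Golinskii, L. (2006). Schur flows and orthogonal polynomials on the unit circle. *Sbornik: Mathematics* 197, 1145–1165.

Li, P., Qin, J. and Liu, Y. (2023). Instability of inverse probability weighting methods and a remedy for nonignorable missing data. *Biometrics* 79. arXiv:2507.17137.

Liu, Y., Li, P. and Qin, J. (2022). Full-semiparametric-likelihood-based inference for non-ignorable missing data. *Statistica Sinica* 32. arXiv:1908.01260.

Luo, X. and Tsai, W. Y. (2012). A proportional likelihood ratio model. *Biometrika* 99, 211–222.

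Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. *Journal of the American Statistical Association* 111, 1673–1683.

Morikawa, K. and Kim, J. K. (2021). Semiparametric optimal estimation with nonignorable nonresponse data. *Annals of Statistics* 49. arXiv:1612.09207.

Moser, J. (1975). Finitely many mass points on the line under the influence of an exponential potential: an integrable system. *Lecture Notes in Physics* 38, 467–497.

Rathouz, P. J. and Gao, L. (2009). Generalized linear models with unspecified reference distribution. *Biostatistics* 10, 205–218.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vardi, Y., Shepp, L. A. and Logan, B. F. (1981). Distribution functions invariant under residual-lifetime and length-biased sampling. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 56, 415–426.

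Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. *Statistica Sinica* 24, 1097–1116.

Wu, Y. and Verdú, S. (2010). The impact of constellation cardinality on Gaussian channel capacity. *Proceedings of the 48th Allerton Conference*, 620–628.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48, 1981–2007.

Zhao, J. and Shao, J. (2015). Semiparametric pseudo-likelihoods in generalized linear models with nonignorable missing data. *Journal of the American Statistical Association* 110, 1577–1590.
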